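\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\Zb{\overline{\mathbb Z}}
\newcommand\E{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\Ki{\mathcal{K}_{\infty}}
\newcommand\Gammu{\Gamma_{\mu}}
\newcommand\GamS{\Gamma_{\Sigma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{A Threshold at Gain Margin Two for Computing\\
Decay Points of Additive Gain Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small gain constructions of local ISS Lyapunov functions start from a decay
point of the gain operator. We ask how many evaluations of the operator are
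needed to find such a point for a network of $N$ subsystems. The small gain
condition is assumed to hold globally with margin $\theta$, i.e., to survive
multiplication of the operator by $\theta$. For gains aggregated by summation
the answer changes at $\theta=2$. For fixed $\theta>2$ we give an algorithm
that uses $O(N^2)$ evaluations, for arbitrary $\Ki$ gains and any subadditive
aggregation. For every $\theta\in(1,2)$, every deterministic or randomized
algorithm needs $N^{\Omega(\log N)}$ evaluations in the worst case. This holds
already for irreducible networks in which each subsystem has at most two
internal inputs and the gains are piecewise power functions with bounded
exponents. The case $\theta=2$ remains open.
\end{abstract}

\begingroup
\small \textbf{Keywords:} decay point, monotone operator, small gain condition,
gain margin, LISS Lyapunov function, lower bound
\endgroup

\medskip

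The couplings in a network of $N$ input-to-state stable (ISS) systems can be
summarized in a monotone operator $\Gammu:\R^N_+\to\R^N_+$, and small gain
theorems turn properties of this operator into Lyapunov functions for the
network \cite{DRW}. To construct a local ISS (LISS) Lyapunov function one needs
a \emph{decay point}, a vector $w$ with $\Gammu(w)\ll w$, see \cite{DR,GW}.

For sums of linear gains this is a task of linear algebra. If the gains are
aggregated by maximization, a formula of Karafyllis and Jiang \cite{KJ} gives a
nonzero point with $\Gammu(w)\leq w$ after $N-1$ evaluations, however nonlinear
the gains are. For the remaining cases, of which sums of nonlinear gains are
the basic one, R\"uffer and Wirth \cite{RW} and Geiselhart and Wirth \cite{GW}
proposed simplicial homotopy methods. The simplicial fixed point (SFP)
algorithm of \cite{GW} converges for irreducible networks under the small gain
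condition. On the random test problems of that paper its number of steps grows
roughly like $N^2$. One may therefore hope to strengthen the convergence
theorem to a polynomial bound, or even to find a counterpart of the
Karafyllis--Jiang formula for sums, at least if the small gain condition holds
with room to spare.

We determine how much room is needed. Say that $\Gammu$ has \emph{margin}
$\theta$ if $\theta\Gammu$ satisfies the small gain condition on the whole
orthant.
\begin{enumerate}
\item For every $\theta\in(1,2)$ and all large $N$, any algorithm needs at least
  $N^{(\log_2N)/26}$ evaluations in the worst case to find a decay point of an
  additive gain operator with margin $\theta$ (Theorem~\ref{thm:lower}). The
  algorithm may be randomized, and a decay point of any norm is accepted. The
  hard operators satisfy all hypotheses of the convergence theorem of
  \cite{GW}. So no choice of design variables, triangulation or restart rule
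  makes the SFP-algorithm polynomial.
\item For every $\theta>2$, a decay point above any prescribed vector can be
  found with $k_\theta N^2+N$ evaluations, provided that the aggregation is
  subadditive (Theorem~\ref{thm:upper}). Here $k_\theta$ depends on $\theta$
  alone and equals $1$ for $\theta\geq4$. The bound does not involve the gains
  or the graph.
\end{enumerate}

A sum of $d$ terms is at most $d$ times their maximum, so a margin exceeding
the largest in-degree reduces the problem to \cite{KJ}. By (i), this reduction
cannot be improved for in-degree two. By (ii), the required margin does not
grow with the in-degree at all. Sums can also be converted to maxima without
losing the small gain condition \cite{DKW}, but that conversion is built from a
path of decay points and hence does not help in finding one.

The closest lower bounds concern Tarski fixed points of general monotone maps
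on a grid. Chen, Gao, Li, Rubinstein and Yannakakis \cite{CGLRY} proved that
this problem needs superpolynomially many queries. Related recursive
constructions are due to Liu and Wang \cite{LW} and Z\'olomy \cite{Zol}. We take
the outer scheme of our construction from this line of work: searches are
nested, a constant number of copies of the inner instance serves all steps of
the outer search, and, as in \cite{Zol}, the sum of two search results is
compared with a threshold. Those bounds do not cover additive operators with a
fixed margin, and (ii) shows that they cannot be transferred to every margin.
Our contribution in (i) is to carry out the scheme with sums of two scalar
gains, in a way that tolerates a factor of almost two at every node.

Section~\ref{sec:pre} fixes the notation and the model of computation.
Section~\ref{sec:margin} introduces margins and shows that, for subadditive
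aggregation, any margin above one gives a bound independent of the gains. The
algorithm is analyzed in Section~\ref{sec:algo} and the lower bound is proved
in Section~\ref{sec:lower}. Section~\ref{sec:exa} contains two examples.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

For vectors, $v\leq w$ and $v\ll w$ mean that $v_i\leq w_i$, respectively
$v_i<w_i$, for all $i$. Minima of vectors are taken componentwise. For
$I\subset\{1,\ldots,N\}$, the vector $s_I$ arises from $s$ by setting the
components outside $I$ to zero, and $I^c$ is the complement of $I$. The bracket
$[A]$ is $1$ if the statement $A$ is true and $0$ otherwise.

\subsection{Gain operators}

The class $\Ki$ consists of the increasing homeomorphisms of $\R_+$. A
\emph{gain matrix} is a matrix $\Gamma=(\gamma_{ij})\in(\Ki\cup\{0\})^{N\times N}$.
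Its graph has an edge from $j$ to $i$ whenever $\gamma_{ij}\neq0$, and $\Gamma$
is \emph{irreducible} if this graph is strongly connected. Given continuous
monotone aggregation functions $\mu_i:\R^N_+\to\R_+$ with $\mu_i(0)=0$, the
\emph{gain operator} is
\[
 \Gammu(s)_i=\mu_i\big(\gamma_{i1}(s_1),\ldots,\gamma_{iN}(s_N)\big).
\]
It is continuous and monotone, and $\Gammu(0)=0$. If every $\mu_i$ is the sum,
we call the operator \emph{additive} and write $\GamS$. The aggregation is
\emph{subadditive} if $\mu_i(v+w)\leq\mu_i(v)+\mu_i(w)$ for all $i,v,w$. This
covers sums, maxima and all monotone norms, and it implies
\begin{equation}\label{eq:split}
 \Gammu(s)\leq\Gammu(s_I)+\Gammu(s_{I^c})\qquad\text{for all $s$ and $I$.}
\end{equation}

For $L\geq1$ we call a gain $\gamma$ \emph{$L$-regular} if
$1/L\leq\gamma(1)\leq L$ and
\[
 (t/r)^{1/L}\leq\gamma(t)/\gamma(r)\leq(t/r)^L\qquad\text{for }0<r\leq t.
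\]

\subsection{The model of computation}

An algorithm chooses points $s\in\R^N_+$ adaptively and receives the exact
vectors $\Gammu(s)$. We count these \emph{evaluations}. All other computation is
free. The SFP-algorithm fits this model, with at most one evaluation per pivot
step and one for each test of a candidate point.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gain margins and decay points}\label{sec:margin}

\begin{definition}
Let $\theta\geq1$. The operator $\Gammu$ has \emph{margin} $\theta$ if
\begin{equation}\label{eq:margin}
 \theta\,\Gammu(s)\not\geq s\qquad\text{for all }s\in\R^N_+\setminus\{0\}.
\end{equation}
\end{definition}

Margin $1$ is the usual small gain condition, and it is implied by any larger
margin. For sums of linear gains, \eqref{eq:margin} says that the spectral
radius is less than $1/\theta$.

If \eqref{eq:margin} holds and $w$ is a decay point, then $\Gammu^k(w)$
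decreases to a fixed point, which must be $0$. For an irreducible network with
ISS Lyapunov functions $V_i$, linear interpolation of this sequence gives a path
$\sigma$ for which $\max_i\sigma_i^{-1}(V_i(x_i))$ is a LISS Lyapunov function
\cite{DR,GW}. We are concerned only with finding $w$.

The class $\Ki$ carries no Lipschitz constants or growth bounds, so it is not
obvious that the worst case cost of this task is finite. We first show that it
is. The iteration below is a variant of the iteration of the augmented gain
operator, cf.\ \cite{KZ}.

\begin{proposition}\label{prop:finite}
For every $\theta>1$ there is an integer $K$ with the following property. If the
aggregation is subadditive, $\Gammu$ has margin $\theta$ and $a\gg0$, then a
decay point $w\geq a$ can be found with at most $K^N$ evaluations.
\end{proposition}

\begin{proof}
Let $\kappa=\sqrt\theta$ and choose $K$ with $\kappa^{1-K}\leq1-1/\kappa$. Start
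at $s=a$. As long as there is an $i$ with $\Gammu(s)_i\geq s_i$, choose one and
replace $s_i$ by $\kappa\Gammu(s)_i$.

Consider a finite nonempty block of consecutive updates. Let $I$ be the set of
indices updated in it and $s$ the point at its end. Suppose that every $i\in I$
is updated at least $K$ times in the block. The first of these updates makes
component $i$ at least $\kappa\Gammu(s_{I^c})_i$, and each later one multiplies
it by at least $\kappa$. Hence $\Gammu(s_{I^c})_i\leq\kappa^{-K}s_i$. From the
last update, monotonicity and \eqref{eq:split} we get
\[
 s_i\leq\kappa\Gammu(s)_i\leq\kappa^{1-K}s_i+\kappa\Gammu(s_I)_i,\qquad i\in I.
\]
So $s_I\leq\theta\Gammu(s_I)$, contrary to \eqref{eq:margin}.

Thus some index of $I$ is updated at most $K-1$ times. Its updates cut the block
into at most $K$ blocks involving fewer indices. By induction, a block involving
$d$ indices has at most $K^d-1$ updates.
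\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An algorithm for margins above two}\label{sec:algo}

Fix $a\gg0$ and put $G(s)=a+\Gammu(s)$. Any $w$ with $G(w)\leq w$ is a decay
point and satisfies $w\geq a$.

\subsection{Description of the algorithm}

As in Dijkstra's shortest path method \cite{Dij}, the components of $w$ are
settled one at a time and never revised. The difficulty is that a settled
component receives feedback from those settled later. We handle this with a
forecast that bounds all later choices in advance.

The state consists of a set $J$ of settled indices, a vector $x\in\R^N_+$ that
vanishes outside $J$, and a vector of caps $u\in(0,\infty]^N$. Its
\emph{forecast} is $z=z^{N-|J|}$, where
\begin{equation}\label{eq:forecast}
 z^0=x,\qquad z^{k+1}=\min\{u,\,2G(z^k)\}.
\end{equation}

\medskip
\noindent\begin{minipage}{\textwidth}
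\textsc{The Forecast Algorithm}
\vspace{0.3em}\hrule\vspace{0.7em}
\textbf{Step (0) } Set $J=\emptyset$, $x=0$, $u=(\infty,\ldots,\infty)^\top$ and
$b=2a$.

\medskip
\textbf{Step (1) } While there is a $j\notin J$ with $u_j\leq b_j$, choose one,
set $x_j=u_j$, add $j$ to $J$, and set $b=2G(x)$. If now $J=\{1,\ldots,N\}$,
return $x$.

\medskip
\textbf{Step (2) } Compute the forecast $z$. Set $u_j=G(z)_j$ for all
$j\notin J$ and go to Step (1).
\vspace{0.7em}\hrule
\end{minipage}

\subsection{Convergence}

\begin{lemma}\label{lem:inv}
During the algorithm $x$ and $b$ never decrease and $u\geq a$ never increases.
Every state and its forecast $z$ satisfy
\begin{enumerate}
\item $x_i=u_i\leq2G(x)_i$ for $i\in J$;
\item $z_J=x$ and $z\leq\min\{u,2G(z)\}$;
\item $G(z)\leq u$.
\end{enumerate}
In particular, if the algorithm returns $x$, then $G(x)\leq x$.
\end{lemma}

\begin{proof}
Property (i) gives $z^0\leq z^1$, so the sequence \eqref{eq:forecast} is
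nondecreasing. This yields (ii). Properties (i) and (iii) hold initially. We
check that each change of state preserves them, marking the new state by a
prime.

When $j$ is settled in Step (1), we have $x'\geq x$ and
$x'_j=u_j\leq2G(x)_j$, so (i) persists. Moreover $x'\leq z^1$, and hence
$(z')^k\leq z^{k+1}$ for all $k$. The new forecast uses one iteration less than
the old one. Therefore $z'\leq z$ and $G(z')\leq u=u'$.

In Step (2), the quantities in (i) are unchanged, and (iii) gives
$a\leq G(z)\leq u'\leq u$. Thus $z'\leq z$ and $G(z')\leq G(z)\leq u'$.

On termination $z=x=u$, so (iii) reads $G(x)\leq x$.
\end{proof}

So far only monotonicity has been used. The margin ensures that Step (2) makes
progress.

\begin{proposition}\label{prop:progress}
Let the aggregation be subadditive and let $\Gammu$ have margin $\theta>2$. In
every execution of Step (2) there is an index $j\notin J$ whose new cap satisfies
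\[
 \frac{u_j'}{b_j}\leq\min\left\{\frac{\theta}{2(\theta-2)},\
 \frac12+\frac1\theta\,\frac{u_j}{b_j}\right\}.
\]
\end{proposition}

\begin{proof}
We have $J^c\neq\emptyset$ and $z\geq z^1\geq a$, so $z_{J^c}\neq0$. By
\eqref{eq:margin} there is a $j\notin J$ with $\theta\Gammu(z_{J^c})_j<z_j$.
Since $z_J=x$, inequality \eqref{eq:split} gives
\[
 u'_j=G(z)_j\leq G(x)_j+\Gammu(z_{J^c})_j\leq\frac{b_j}2+\frac{z_j}\theta .
\]
By Lemma~\ref{lem:inv}(ii), $z_j\leq2u_j'$ and $z_j\leq u_j$. Inserting these
gives the first and the second bound, respectively.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the aggregation be subadditive, let $\Gammu$ have margin $\theta>2$, and let
$a\gg0$. Then the forecast algorithm returns a point $w$ with
$a+\Gammu(w)\leq w$ after at most $k_\theta N^2+N$ evaluations, where
\[
 k_\theta=\left\lceil2\log_\theta\frac{\theta}{\theta-2}\right\rceil .
\]
In particular, $N^2+N$ evaluations suffice if $\theta\geq4$.
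\end{theorem}

\begin{proof}
Charge each execution of Step (2) to an index given by
Proposition~\ref{prop:progress}. The ratios $u_j/b_j$ never increase. By
induction on $k\geq1$, an index $j$ that has been charged $k$ times satisfies
\[
 \frac{u_j}{b_j}\leq\frac{\theta}{2(\theta-1)}
 +\frac{\theta^{2-k}}{2(\theta-1)(\theta-2)} .
\]
The right side is at most $1$ when $\theta^{2-k}\leq(\theta-2)^2$, which holds
for $k=k_\theta$. Then $j$ is settled in the following Step (1) and is not charged
again. Hence Step (2) is executed at most $k_\theta N$ times.

Since $G(z^0)=b/2$ is known, each execution evaluates $\Gammu$ only at
$z^1,\ldots,z^{N-|J|}$. Step (1) uses $N$ evaluations in total. The output has
the stated property by Lemma~\ref{lem:inv}.
\end{proof}

\begin{remark}
The algorithm needs neither the value of $\theta$ nor irreducibility, and its
output is a decay point whenever it stops. Unlike the methods of \cite{RW,GW},
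it does not aim at a given norm. Large decay points are obtained by choosing $a$
large.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A lower bound for margins below two}\label{sec:lower}

For a large base $B$ and integers $u,v$, the sum $B^u+B^v$ is close to its
larger term, unless $u=v$, when it is twice that term. An uncertainty by a
factor less than two does not hide this difference. We show that this one test
is enough to run nested binary searches inside a network.

\subsection{Integer circuits}

Let $\Zb=\Z\cup\{-\infty\}$ and define the monotone operation
\[
 u*v=\max\big\{\min\{u,v\},\ \max\{u,v\}-1\big\},\qquad u,v\in\Zb .
\]
Thus $u*u=u$, and $u*v=\max\{u,v\}-1$ for $u\neq v$. A map $g:\Z\to\Z$ is
\emph{admissible} if $|g(0)|\leq1$ and
\[
 0\leq g(k+1)-g(k)\leq2,\qquad g(k+2)>g(k)\qquad\text{for all }k.
\]
We put $g(-\infty)=-\infty$. Examples are $k\pm1$, $2k$, $\lfloor k/2\rfloor$,
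and $k+\eta(k)$ for any $\eta:\Z\to\{0,1\}$.

A \emph{circuit} is a finite directed graph without self-loops whose nodes are
\emph{inputs} or \emph{gates}. Inputs have no predecessors. A gate $i$ has either
one predecessor $j$ and a rule $F_i(z)=g_i(z_j)$ with $g_i$ admissible, or two
predecessors $j,k$ and the rule $F_i(z)=z_j*z_k$. Cycles are allowed. An
assignment $z$ of values in $\Zb$ to the nodes is a \emph{subsolution} if
$z_i\leq F_i(z)$ at all gates, and a \emph{supersolution} if $z_i\geq F_i(z)$ at
all gates.

\begin{definition}\label{def:compute}
A circuit with $d\geq1$ inputs and a designated output node \emph{computes} a
monotone function $\varphi:\Zb^d\to\Zb$ if
\begin{enumerate}
\item $z_{\rm out}\leq\varphi(z_{\rm in})$ for every subsolution, and
  $z_{\rm out}\geq\varphi(z_{\rm in})$ for every supersolution;
\item a subsolution that is $-\infty$ at all inputs is $-\infty$ everywhere;
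\item every node is reachable from an input and has a path to the output.
\end{enumerate}
\end{definition}

A single gate computes its rule. If circuits are wired together without creating
new cycles, and every input and every intermediate output is used, then the
result computes the composed function. Indeed, (i) and (ii) follow by treating
the parts in order and using monotonicity. For instance,
\[
 \max\{u,v\}=\big\lfloor\big(((2u)*(2v))+1\big)/2\big\rfloor
\]
is computed with five gates. Cycles are introduced by the next lemma.

\begin{lemma}\label{lem:feedback}
Let a circuit compute $\varphi(c,X)$. Let $\xi:\Zb\to\Zb$ be monotone with
$\xi(-\infty)=-\infty$, and assume for all $c,X\in\Zb$ that
\[
 X<\xi(c)\ \Rightarrow\ \varphi(c,X)>X,\qquad
 X>\xi(c)\ \Rightarrow\ \varphi(c,X)<X.
\]
Then $\xi$ is computed by a circuit with the same number of nodes.
\end{lemma}

\begin{proof}
Turn the input $X$ into an identity gate fed by the old output, and make it the
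new output. A subsolution has $X\leq\varphi(c,X)$, hence $X\leq\xi(c)$. A
supersolution has $X\geq\varphi(c,X)$, hence $X\geq\xi(c)$. A subsolution with
$c=-\infty$ has $X=-\infty$, so property (ii) of the old circuit applies. Finally,
(iii) holds because the old output is reachable from $c$.
\end{proof}

\subsection{From circuits to gain operators}

The assumption $\theta<2$ is used only in the following proposition.

\begin{proposition}\label{prop:compile}
For every $\theta\in(1,2)$ there is an $L$ such that each circuit with $N$ gates
and no inputs has an associated gain matrix $\Gamma$, with the same graph and the
following properties.
\begin{enumerate}
\item If the only subsolution is the constant $-\infty$, then $\GamS$ has margin
  $\theta$.
\item If there is no supersolution in $\Z^N$, then $\GamS$ has no decay point.
\item The nonzero gains are $L$-regular piecewise power functions. Those entering
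  a $*$-gate depend only on $\theta$. The value at $r>0$ of the gain entering a
  gate with map $g$ is determined by $\theta$, $r$ and $g(k-1),g(k),g(k+1)$, where
  $k$ depends only on $r$ and $\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\rho\in(0,1)$ and $B\geq4$ such that
\begin{equation}\label{eq:B}
 \theta(1+1/B)\leq2\rho^2 .
\end{equation}
Then $\rho>1/2$, so $B^k<\rho B^{k+1}<B^{k+1}$. We prescribe each gain at the
points $B^k$ and $\rho B^{k+1}$, $k\in\Z$, interpolate linearly in logarithmic
coordinates, and set $\gamma(0)=0$. Both edges entering a $*$-gate get the gain
with
\[
 \gamma(B^k)=\frac{B^k}2,\qquad\gamma(\rho B^{k+1})=\frac{B^k}{2\rho}.
\]
For a gate with map $g$, let $h(k)=g(k)+\frac14[g(k)=g(k-1)]$ and put
\[
 \gamma(B^k)=B^{h(k)},\qquad\gamma(\rho B^{k+1})=B^{h(k)+1/8}.
\]
Admissibility gives $\frac14\leq h(k+1)-h(k)\leq2$ and $|h(0)|\leq\frac54$. So in
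both cases all logarithmic slopes, and the value $\gamma(1)$, lie between positive
constants that depend only on $\rho$ and $B$. This proves (iii), with
$k=\lfloor\log_Br\rfloor$.

For (i), let $s\leq\theta\GamS(s)$ and $z_j=\lfloor\log_B(s_j/\rho)\rfloor\in\Zb$.
We show that $z$ is a subsolution, which forces $s=0$. If $F_i(z)=-\infty$, then
$s$ vanishes at the predecessors of $i$, so $s_i=0$. Otherwise it suffices to show
$\theta\GamS(s)_i<\rho B^{F_i(z)+1}$. Recall that $s_j<\rho B^{k+1}$ whenever
$z_j\leq k\in\Z$. Let $k$ be the largest value of $z$ at a predecessor of $i$.
Then \eqref{eq:B} gives
\[
 \theta\GamS(s)_i<
 \begin{cases}
  \theta B^{g(k)+3/8}\leq\rho B^{g(k)+1}&\text{at a gate with map $g$},\\[2pt]
  \theta B^k/\rho\leq\rho B^{k+1}&\text{at a $*$-gate with equal arguments},\\[2pt]
  \theta(B^k+B^{k-1})/(2\rho)\leq\rho B^{k}&\text{at a $*$-gate with unequal arguments}.
 \end{cases}
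\]
In each case this is the required inequality.

For (ii), let $w$ be a decay point. Then $w\gg0$, and we put
$z_j=\lfloor\log_Bw_j\rfloor\in\Z$. With $k$ defined as before, $\GamS(w)_i$ is at
least $B^{g(k)}$, $B^k$ and $B^k/2\geq B^{k-1}$ in the three cases. So
$w_i\geq B^{F_i(z)}$ for all $i$, and $z$ is a supersolution.
\end{proof}

\subsection{Two arithmetic circuits}

Let $n=2^m$. We read an integer $X=nc+x$ with $0\leq x<n$ as position $x$ in block
$c$. Likewise, a bit $d$ belonging to block $c$ is stored as $c+d$.

\begin{lemma}\label{lem:P}
For $m\geq0$ an acyclic circuit with $O(m+1)$ nodes computes
\[
 P_m(X,c)=\begin{cases}
  nc,&X<nc,\\ X,&nc\leq X<n(c+1),\\ X-1,&X\geq n(c+1),
 \end{cases}
\]
where the last case includes $c=-\infty$.
\end{lemma}

\begin{proof}
We have $P_0(X,c)=\max\{c,X-1\}$, and we claim that
\[
 P_{m+1}(X,c)=X*\big(2P_m(\lfloor X/2\rfloor,c)+1\big).
\]
This is clear for $X=c=-\infty$. Otherwise, note that $X$ is in the same case for
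$P_{m+1}$ as $\lfloor X/2\rfloor$ is for $P_m$. The second argument of $*$ is
$2nc+1>X$ in the first case, $X$ or $X+1$ in the second, and less than $X$ in the
third. The results are $2nc$, $X$ and $X-1$.
\end{proof}

The next circuit compares the sum of two $m$-digit numbers with a threshold,
although no gate can add such numbers. It extracts their digits from the top down,
using the digits of each number to cancel the leading digits of the other. For
digitwise simulations by monotone gates of unlimited precision, see \cite{HP}.

\begin{lemma}\label{lem:compare}
For $m\geq1$ an acyclic circuit with $O(m^3)$ nodes computes a function $S$ such
that
\[
 S(nc+x,\,nc+y)=c+b
\]
whenever $c\in\Z$, $b\in\{0,1\}$, $x,y\in\{0,\ldots,n-1\}$ and $x+y=n-1+b$.
\end{lemma}

\begin{proof}
Write $x=(x_1\ldots x_m)_2$ and $y=(y_1\ldots y_m)_2$ in binary. For
$1\leq j\leq m$ and bits $d_1,\ldots,d_{j-1}$ define
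\[
 r_{j-1}=(x_1\ldots x_{j-1})_2+x_j,\qquad
 r_{i-1}=\lfloor(r_i+d_i)/2\rfloor\quad(i=j-1,\ldots,1),
\]
and put $D_j(x;d_1,\ldots,d_{j-1})=r_0$. Inductively $0\leq r_i\leq2^i$, so $D_j$
is a bit. If $d_i=1-x_i$ for all $i<j$, then $r_i=(x_1\ldots x_i)_2+x_j$ for all
$i<j$, and so $D_j=x_j$.

The numbers $R_i=2^ic+r_i$ are obtained from $X=nc+x$ and the stored bits $c+d_i$
by
\[
 R_{j-1}=\left\lfloor\frac{\lfloor X/2^{m-j}\rfloor+1}2\right\rfloor,\qquad
 R_{i-1}=\left\lfloor\frac{P_i(R_i,\,c+d_i-1)+1}2\right\rfloor .
\]
Indeed, if $r_i<2^i$, the last numerator equals $R_i+d_i$. If $r_i=2^i$, it equals
the even number $R_i$, and omitting $d_i$ does not change the result. Hence
$c+D_j$ can be computed with $O(m^2)$ nodes.

Now define, for $j=1,\ldots,m$,
\[
 \alpha_j=D_j(x;\beta_1,\ldots,\beta_{j-1}),\qquad
 \beta_j=D_j(y;\alpha_1,\ldots,\alpha_{j-1}),
\]
and let the output be
\[
 \max_j\big((c+\alpha_j)*(c+\beta_j)\big)=c+\max_j\min\{\alpha_j,\beta_j\}.
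\]
If $x_i+y_i=1$ for all $i<j$, then by induction $\alpha_i=x_i$ and $\beta_i=y_i$
for all $i\leq j$. For $x+y=n-1$ all digits are complementary, and the output is
$c$. For $x+y=n$ there is a first position where they are not. Both digits there
equal $1$, since otherwise $x+y<n-1$. So the output is $c+1$.
\end{proof}

\subsection{Nested searches}

Let $m\geq1$, and let $\mathcal T_\ell$ be the rooted tree of depth $\ell$ in which
every inner vertex has $2n$ children, named $(1,t)$ and $(2,t)$ for $0\leq t<n$. A
labeling of its vertices by bits is \emph{consistent} if the following holds at
each inner vertex. If its label is $b$, there are $x,y\in\{0,\ldots,n-1\}$ with
$x+y=n-1+b$ such that child $(1,t)$ has label $[t<x]$ and child $(2,t)$ has label
$[t<y]$.

\begin{proposition}\label{prop:tree}
Let $(\lambda_c)_{c\in\Z}$ be consistent labelings of $\mathcal T_\ell$ with root
labels $b(c)$. Then the map $c\mapsto c+b(c)$, $-\infty\mapsto-\infty$, is computed
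by a circuit with $O(4^\ell m^3)$ nodes. The circuit depends on the labelings only
through gates with maps $k\mapsto k+\eta(k)$. Each $\eta(k)$ is the label of one
leaf in one $\lambda_c$, and this leaf and $c$ depend only on the gate and on $k$.
\end{proposition}

\begin{proof}
For $\ell=0$ a single gate suffices. Let $\ell\geq1$, and let $x(c),y(c)$ be the
numbers belonging to the root of $\lambda_c$. To $X=nc+t$ with $0\leq t<n$, assign
the restriction of $\lambda_c$ to the subtree at child $(1,t)$. By induction, this
family gives a circuit for
\[
 M(nc+t)=nc+t+[t<x(c)].
\]
Two copies of it give a circuit for $H(X)=M(M(X)-1)$. We always have
$H(X)\leq X+1$. For $X=nc+t$ we have $H(X)=X+1$ if $t<x(c)$, and $H(X)=X-1$ if
$t>x(c)$. Put
\[
 \varphi(c,X)=P_m\big(P_m(H(X),c),c\big),\qquad\xi(c)=nc+x(c),\qquad
 \xi(-\infty)=-\infty.
\]
The hypothesis of Lemma~\ref{lem:feedback} follows from four cases.
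\begin{itemize}
\item If $X<nc$, then $\varphi(c,X)\geq nc>X$.
\item If $nc\leq X<\xi(c)$, then $H(X)=X+1$ lies in block $c$, so
  $\varphi(c,X)=X+1$.
\item If $\xi(c)<X<n(c+1)$, then $H(X)=X-1$ lies in block $c$, so
  $\varphi(c,X)=X-1$.
\item If $X\in\Z$ and $X\geq n(c+1)$, where $c=-\infty$ is allowed, then
  $\varphi(c,X)\leq P_m(P_m(X+1,c),c)=X-1$.
\end{itemize}
So we obtain a circuit for $nc+x(c)$. The children $(2,t)$ give one for $nc+y(c)$
in the same way. Feeding both into the circuit of Lemma~\ref{lem:compare} yields
$c+b(c)$. We have used four circuits of depth $\ell-1$ and $O(m^3)$ further nodes,
which do not depend on the labelings.
\end{proof}

We next choose a labeling at random. Each inner vertex gets an independent
\emph{position} $p$, uniform in $\{0,\ldots,n-2\}$. Labels are assigned from the
root downwards, a vertex with label $b$ and position $p$ using $x=p+b$ and
$y=n-1-p$. Let $\lambda^0$ and $\lambda^1$ be the consistent labelings that result
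from the root labels $0$ and $1$.

Child $(1,p)$ inherits the label of its parent, and the labels of the other
children do not depend on it. So $\lambda^0$ and $\lambda^1$ differ at exactly one
leaf, which we call the \emph{key leaf}. The following argument is in the spirit of
the composition theorem for sabotage complexity \cite{BK}.

\begin{lemma}\label{lem:key}
Let $m\geq2$ be even and $b\in\{0,1\}$. If a deterministic algorithm adaptively
reads leaves of $\lambda^b$ on $\mathcal T_\ell$, then the number $T$ of leaves read
satisfies
\[
 \E\,T\geq(m/4)^\ell\,\Prob(\text{the key leaf is read}).
\]
\end{lemma}

\begin{proof}
The case $\ell=0$ is clear. For $\ell\geq1$, the subtree at each child $v$ of the
root has a key leaf of its own, determined by the positions in that subtree. Call
$v$ \emph{opened} when this leaf is first read, and let $\nu$ be the number of
opened children.

Fix all positions outside the subtree at $v$. This fixes the label of $v$ and the
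labels of all leaves outside the subtree, so the induction hypothesis applies to
the reads inside it. Averaging and summing over $v$ gives
\begin{equation}\label{eq:opened}
 \E\,T\geq(m/4)^{\ell-1}\,\E\,\nu .
\end{equation}

Now fix all positions except the position $p$ of the root. The key leaves of the
children are then fixed, and no other leaf has a label depending on $p$. Hence the
event $\nu\geq1$ does not depend on $p$, and the $k$th child to be opened is
determined by the $k-1$ bits found at the earlier openings. So, as $p$ varies, at
most $2^t-1$ different children occur among the first $t$ opened ones. The key leaf
of the whole tree is read exactly if $(1,p)$ is opened. With $t=m/2$, the
conditional probability of this is at most
\[
 \frac{2^t-1}{2^m-1}\,\Prob(\nu\geq1)+\Prob(\nu>t)
 \leq\Big(2^{-m/2}+\frac2m\Big)\E\,\nu\leq\frac4m\,\E\,\nu .
\]
Average over the fixed positions and combine with \eqref{eq:opened}.
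\end{proof}

\subsection{The number of evaluations}

\begin{theorem}\label{thm:lower}
There is an absolute constant $N_0$, and for every $\theta\in(1,2)$ a constant
$L$, such that for all $N\geq N_0$ there is a finite family of additive gain
operators on $\R^N_+$ with the following properties.
\begin{enumerate}
\item Every member has margin $\theta$.
\item The gain matrices are irreducible and share one graph. They have zero
  diagonal and at most two nonzero entries in each row, and these entries are
  $L$-regular piecewise power functions.
\item If a randomized algorithm returns a decay point with probability at least
  $1/2$ for every member, then for some member its expected number of evaluations
  is at least $N^{(\log_2N)/26}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=4\cdot2^\ell$ and $b\in\{0,1\}$. Proposition~\ref{prop:tree}, with
$\lambda_c=\lambda^b$ for all $c$, gives a circuit for $c\mapsto c+b$. Two copies in
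series, followed by the gate $k\mapsto k-1$, compute $c\mapsto c+2b-1$. This takes at
most $C\,32^\ell$ nodes, with an absolute constant $C$. Choose the largest $\ell$
with $C\,32^\ell\leq N$, and append identity gates to reach exactly $N$ nodes.
Finally, turn the input into an identity gate fed by the output. By
Definition~\ref{def:compute}(iii), the resulting graph is strongly connected. Let
$\GamS^{(b)}$ be the associated operator from Proposition~\ref{prop:compile}.

For $b=0$, the value $c$ of a subsolution at the former input satisfies
$c\leq c-1$. So $c=-\infty$, and the whole subsolution is $-\infty$. Hence
$\GamS^{(0)}$ has margin $\theta$. For $b=1$, a supersolution satisfies $c\geq c+1$,
which is impossible in $\Z$. Hence $\GamS^{(1)}$ has no decay point. Our family
consists of the operators $\GamS^{(0)}$ for all choices of positions. It satisfies
(i) and (ii).

By Propositions~\ref{prop:compile}(iii) and~\ref{prop:tree}, the vector
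$\GamS^{(b)}(s)$ can be computed from the labels of at most $3N$ leaves of
$\lambda^b$. These leaves, and the rule of computation, depend on $s$ but not on
$b$ or the positions. Run the given algorithm on $\GamS^{(0)}$ with random positions,
and add one evaluation at its output $w$. If $w$ is a decay point, then
$\GamS^{(0)}(w)\neq\GamS^{(1)}(w)$, because $\GamS^{(1)}$ has none. So the added
evaluation reads the key leaf.

Let $Q$ be the number of evaluations made by the algorithm. Apply
Lemma~\ref{lem:key} for each outcome of its internal random choices and average.
This gives
\[
 3N(\E\,Q+1)\geq\tfrac12(m/4)^\ell=\tfrac12\,2^{\ell^2}.
\]
Since $\ell=\frac15\log_2N-O(1)$, we get
$\log_2\E\,Q\geq\frac1{25}(\log_2N)^2-O(\log N)$ with absolute constants. Some
choice of positions attains at least the average, which proves (iii).
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} counts evaluations. It makes no statement about gains that
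are handed to the algorithm as short formulas.
\end{remark}

\subsection{How large the lower bound can be}

Within the class used in Theorem~\ref{thm:lower}, an exponential lower bound is
impossible. This follows from a theorem of Chen, Gao, Li and Yannakakis
\cite[Theorem~1]{CGLY}: a fixed point of a monotone self-map of
$\{1,\ldots,n\}^N$ can be found deterministically with $(\log n)^{O(\log^2N)}$
queries.

\begin{proposition}\label{prop:quasi}
Fix $\theta>1$ and $L\geq1$, and let $N\geq2$. If $\Gamma$ is irreducible, its
nonzero gains are $L$-regular and $\GamS$ has margin $\theta$, then a decay point
can be found with $N^{O(\log^2N)}$ evaluations.
\end{proposition}

\begin{proof}
Let $D\geq2$ be an integer with $D\geq L(1+\log_\theta L)$, and let $n=D^N$. For
$z\in\{0,\ldots,n\}^N$ put $s=(\theta^{z_1},\ldots,\theta^{z_N})^\top$ and
\[
 f(z)_i=\min\big\{n,\ \max\{0,\ \lfloor\log_\theta\GamS(s)_i\rfloor+1\}\big\}.
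\]
This map is monotone, so a fixed point $z$ can be found within the stated bound.
At this point $z_i>0$ implies $s_i\leq\theta\GamS(s)_i$, and $z_i<n$ implies
$\GamS(s)_i<s_i$. By the first implication and \eqref{eq:margin}, some component of
$z$ is zero.

If $z_i<n$ and $\gamma_{ij}\neq0$, then $s_j^{1/L}/L\leq\gamma_{ij}(s_j)<s_i$, and
therefore $z_j+1\leq D(z_i+1)$. Every node has a path of length less than $N$ to the
zero component. Induction along these paths gives $z_j+1\leq D^{N-1}$ for all $j$.
So $z_j<n$ for all $j$, and $s$ is a decay point.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:exa}

\subsection{Between summation and maximization}

Let $\mu_i(v)=(\sum_jv_j^q)^{1/q}$ for all $i$, with $0<q<\infty$. In the
coordinates $t_i=s_i^q$ the operator becomes additive, with gains
$t\mapsto\gamma_{ij}(t^{1/q})^q$. Decay points and evaluations correspond, and margin
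$\theta$ becomes margin $\theta^q$. So the worst case cost is $O(N^2)$ for fixed
$\theta>2^{1/q}$, and $N^{\Omega(\log N)}$ for $1<\theta<2^{1/q}$.

For Euclidean aggregation the threshold is $\sqrt2$. As $q\to\infty$ it tends to
$1$, in agreement with the fact that the formula of \cite{KJ} needs no margin. As
$q\to0$ it tends to infinity. Hence no fixed margin makes the problem polynomial for
all the aggregation functions admitted in \cite{GW}.

\subsection{A chain of powers and roots}

For $0<\varepsilon<1/2$ consider
\[
 \GamS(s)_i=\varepsilon\big(s_{i-1}^{1/i}+s_{i+1}^{\,i+1}\big),\qquad
 s_0=s_{N+1}=0.
\]
For $\varepsilon=1/4$ this is a test problem of \cite{RW}. Given $s\neq0$, choose
$i$ such that $s_i^{\,i!}$ is largest. Both terms in the bracket are then at most
$s_i$, so the operator has every margin $\theta\in[1,1/(2\varepsilon))$.
Theorem~\ref{thm:upper} thus applies for all $\varepsilon<1/4$, and it gives at most
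$N^2+N$ evaluations for $\varepsilon<1/8$. These bounds are uniform in the
prescribed vector $a$, although the gains are not globally Lipschitz and their
compositions have exponents as large as $N!$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

For additive gain operators with a fixed global margin $\theta>1$, the worst case
number of evaluations needed to find a decay point is at most quadratic in $N$ if
$\theta>2$, and superpolynomial if $\theta<2$. Thus the convergence theorem of
\cite{GW} cannot be strengthened to a bound polynomial in $N$ under its own
hypotheses, for the SFP-algorithm or for any other method based on evaluations.

Two questions remain. The first is whether the cost is polynomial at $\theta=2$.
The second is its exact growth for $1<\theta<2$. For irreducible networks with
$L$-regular gains, where $L$ is fixed and large enough, it lies between
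$N^{\Omega(\log N)}$ and $N^{O(\log^2N)}$. For arbitrary $\Ki$ gains our only upper
bound is the exponential one of Proposition~\ref{prop:finite}.

\end{document}
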